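# The Exact Minimax Rate of Ordinal Optimization under Two-Moment Separation

Claude

*Autonomous unpublished manuscript*

We study the selection of the best of $k$ independent systems from $T$ samples. Only two things are known about the output distributions: their variances are finite and positive, and the optimal two-moment (Gaussian) rate of the configuration is at least a given $\rho>0$. We show that the smallest worst-case probability of false selection is $(1+2\rho)^{-T/(k+1)+o(T)}$. The minimum is over all dynamic policies that sample every system and never select one whose observations all lie below those of a rival. Without this restriction, the divisor $k+1$ can fall no lower than $k$. For static allocations the divisor is exactly $2k$. The optimal rate is attained by an explicit policy that takes $\rho$ as input and uses no bound on any moment.

*Key words:* ranking and selection; dynamic sampling; minimax error exponent; heavy tails

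## 1. Introduction

In ordinal optimization, a decision maker spends a fixed sampling budget on $k$ stochastic *systems* and then tries to name the one with the largest mean. Performance is measured by the probability of false selection. The output distributions are rarely known, so most practical policies allocate samples according to the large deviations rate that would apply to Gaussian output. This rate depends only on means and variances.

Shin, Broadie and Zeevi (2018) sought a justification of this two-moment approach that is free of parametric assumptions. They proved that the sampling fractions of their Welch Divergence (WD) policy converge to the Gaussian-optimal ones. They also proved that the Gaussian rate governs *static* allocations when fixed light-tailed distributions are shifted toward one another. Neither result bounds the probability that a dynamic policy selects the wrong system. The distinction matters: consistent policies that always reach the Gaussian-optimal fractions have error exponent zero, even for normal output with unknown variances (Li and Wan 2026).

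The underlying question therefore remains. If the first two moments promise an error exponent of at least $\rho$, and nothing else is known, what exponent can be guaranteed, and how much of it is due to dynamic sampling? Our contributions are as follows.

(i) For every $k\ge2$ and $\rho>0$, the best exponent that can be guaranteed over all such configurations with finite, positive variances is
$$\frac{\log(1+2\rho)}{k+1}.$$
The bounds are nonasymptotic, and they also cover small gaps and growing $k$ (Theorem 2). The converse is for *order-respecting* policies, which include all those that select the largest sample mean. It holds for every policy if $k=2$, or if clearly inferior systems must also be avoided when the leaders are nearly tied.

(ii) This exponent is attained by a new policy, the Welch Threshold (WT) policy (Theorem 1). It needs $\rho$ as an input, and some such tuning is unavoidable (Proposition 3).

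(iii) The best exponent of a static allocation, with any selection rule, is $\log(1+2\rho)/(2k)$ (Theorem 3). Dynamic sampling thus gains the factor $2k/(k+1)$.

(iv) Used as a stopping procedure with error probability $\beta\to0$, WT has asymptotically minimal expected sample size at every configuration whose best system is separated from the rest. The comparison is with all procedures that give the same distribution-free guarantee (Theorem 4).

The main step is a combinatorial argument. It shows that one spare block of $T/(k+1)$ samples is enough for all $k$ systems together, although their variances cannot be estimated uniformly over the class.

We review related work in §2 and formulate the problem in §3. The policy is described in §4, and the results are stated and discussed in §5. Section 6 concludes. Appendices A and B prove the main and auxiliary results, respectively.

## 2. Literature Review

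### 2.1. Fixed Budget Setting

Chen et al. (2000) and Glynn and Juneja (2004) derived allocations for known distributions. Shin et al. (2018) and Chen and Ryzhov (2023) learn such allocations sequentially. Wu and Zhou (2018) and Li and Wan (2026) showed that doing so can destroy exponential convergence, and that reserving a share of the budget for uniform sampling restores it. We determine the share that is needed in a nonparametric minimax sense.

Error bounds for dynamic policies mostly concern parametric, bounded or sub-Gaussian output. See Audibert et al. (2010), Carpentier and Locatelli (2016) and Komiyama et al. (2022), and for unequal variances Lalitha et al. (2023) and Balagopalan et al. (2026). Degenne (2023) and Goldberger (2026) show that the static oracle generally cannot be matched everywhere.

For two systems, dynamic sampling does not improve the exponent for normal output with known variances (Kaufmann et al. 2016). It also cannot dominate equal allocation for Bernoulli output (Wang et al. 2024). In our setting it gains a factor $4/3$ for two systems.

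The closest nonparametric results concern a single mean (Catoni 2012, Devroye et al. 2016). Lee and Valiant (2022) attain the Gaussian constant without knowing the variance. Combined with equal allocation, their estimator guarantees the exponent $(1-o(1))\rho/k$ as $\rho\to0$. This is the best guarantee for our problem that we can extract from earlier work.

For a known variance bound, van Parys and Zwart (2026) find the exact exponent $\frac12\log(1+\Delta^2/\sigma^2)$ for estimating a mean to within $\Delta$. Nishiyama (2020) gives the tight Hellinger bound for given means and variances. The function $\log(1+2\rho)$ and the two-point extremal distributions that we use come from this line of work, and Proposition 1(b) is a pathwise counterpart of Nishiyama's bound. To our knowledge, the minimax exponent under dynamic sampling has not been determined before, even for $k=2$.

### 2.2. Fixed Confidence Setting

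The indifference zone of Bechhofer (1954) is stated in the units of the output. Glynn and Juneja (2018) show that, over rich classes of unbounded distributions, a guarantee of this kind requires infinitely many samples in expectation; compare Bahadur and Savage (1956). Their remedy, developed further by Agrawal et al. (2020), is to assume a known moment bound. We instead measure the zone in units of the unknown standard deviations.

Our statistics are maximized betting products, as in Honda and Takemura (2010) and Waudby-Smith and Ramdas (2024). We control them with a mixture in the manner of Cover (1991). Retaining each hypothesis until it exhausts an allowance of contrary evidence is an idea from search games with lies (Pelc 2002).

## 3. Problem Formulation

### 3.1. Policy Preliminaries

System $j\in[k]=\{1,\dots,k\}$ produces i.i.d. observations $Y_{j1},Y_{j2},\dots$ from a distribution $F_j$ with mean $\mu_j$ and standard deviation $\sigma_j$. Systems are independent, and $k\geq2$. Let $\mathcal F$ be the set of all configurations $F=(F_1,\dots,F_k)$ with $0<\sigma_j<\infty$ for every $j$.

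A policy $\pi$ chooses each sample using past observations and, possibly, independent randomization. It stops after an almost surely finite number $\tau$ of samples and selects a system $J$. It has *budget* $T$ if $\tau\le T$ always. Let $N_{jt}$ be the number of samples from system $j$ among the first $t$, and let $N_j=N_{j\tau}$. The policy is *static* if $N_1,\dots,N_k$ are deterministic.

**Definition 1 (Order-respecting policy).** A policy is order-respecting if it samples every system, and never selects $j$ when all observations of some other system are strictly larger than all observations of $j$.

The definition covers selection by sample means, by trimmed means, or by any estimates that lie within the range of each system's observations.

### 3.2. Two-Moment Preliminaries

For positive sampling fractions $\alpha$ that sum to one, let
$$\rho_{ij}(\alpha)=\frac{(\mu_i-\mu_j)^2}{2(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)}\le\frac{(\mu_i-\mu_j)^2}{2(\sigma_i+\sigma_j)^2}.\tag{1}$$
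The inequality is Cauchy–Schwarz. If $F$ has a unique best system $b=b(F)$, the two-moment rate of Shin et al. (2018) is $\rho^G(\alpha)=\min_{j\ne b}\rho_{bj}(\alpha)$. Write $\rho^G_*(F)=\max_\alpha\rho^G(\alpha)$ for its optimal value.

Throughout, $\rho>0$ is given, and
$$c=\sqrt{2\rho},\qquad \kappa=\log(1+2\rho),\qquad \mathcal F_\rho=\{F\in\mathcal F: b(F)\text{ is unique and }\rho^G_*(F)\ge\rho\}.$$

**Definition 2 (Leading group).** A nonempty set $S\subseteq[k]$ is *separated* if $\mu_i-\mu_j\ge c(\sigma_i+\sigma_j)$ for all $i\in S$ and $j\notin S$. The leading group $L(F)$ is the smallest separated set.

This is well defined, because $[k]$ is separated and separated sets are nested. By (1), $L(F)=\{b(F)\}$ whenever $F\in\mathcal F_\rho$.

### 3.3. Problem Formulation

We consider two worst-case criteria:
$$p(\pi)=\sup_{F\in\mathcal F_\rho}\mathsf P_F(J\ne b(F)),\qquad \bar p(\pi)=\sup_{F\in\mathcal F}\mathsf P_F(J\notin L(F)).$$
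The first is the usual probability of false selection. The second places no restriction on the means and tolerates near ties among the leaders. Clearly $p\le\bar p$. Our main object is
$$p_T^*=\inf\{p(\pi):\pi\text{ is order-respecting and has budget }T\}.$$

## 4. A Two-Moment Measure of Evidence and the Proposed Policy

### 4.1. Motivation

Suppose that the target error probability is $e^{-h}$, and call $h/\kappa$ samples a *block*.

Any system may have a very large outcome of probability just above $1-e^{-\kappa}$. Such an outcome would make it the best system and put the configuration in $\mathcal F_\rho$. The outcome goes unseen in $n$ samples with probability about $e^{-\kappa n}$, so ruling it out takes one block per system.

Next, suppose that a nearly constant system is compared with one that takes the values $\pm1$. Finding the sign of the latter's bias takes two blocks. A static allocation must provide two blocks for every system, or $2k$ in all.

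A dynamic policy can hope for $k+1$ blocks. It cannot simply give the spare block to the system with the largest variance, because rare outcomes make variance estimates unreliable. Moreover, the system that needs attention may change many times. The policy below ensures that no samples are wasted by these changes.

### 4.2. Measuring Evidence

A set $S$ is separated exactly when there is a threshold $x$ such that
$$\mu_i-c\sigma_i\ge x\quad(i\in S),\qquad \mu_j+c\sigma_j\le x\quad(j\notin S).\tag{2}$$
With $z_+=\max(z,0)$, define
$$a_{jn}(x)=\inf_{\lambda>0}\ \log\max_{0\le\theta\le1}\prod_{r=1}^n\Big[1-\theta+\theta e^{\kappa}\big(1-\lambda(Y_{jr}-x)\big)_+^2\Big],$$
$$b_{jn}(x)=\inf_{\lambda>0}\ \log\max_{0\le\theta\le1}\prod_{r=1}^n\Big[1-\theta+\theta e^{\kappa}\big(1+\lambda(Y_{jr}-x)\big)_+^2\Big].$$
The first statistic is evidence against $\mu_j-c\sigma_j\ge x$, and the second is evidence against $\mu_j+c\sigma_j\le x$. The infimum over $\lambda$ removes the unknown scale.

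**Proposition 1 (Characteristics of the evidence).** *For any observations:*

*(a) The functions $a_{jn}$ and $b_{jn}$ are nonnegative and upper semicontinuous. The first is nondecreasing and the second is nonincreasing.*

*(b) If $x\ge x'$, then $a_{jn}(x)+b_{jn}(x')\ge\kappa n$.*

*(c) If $x\ge\max_{r\le n}Y_{jr}$, then $a_{jn}(x)\ge\kappa n$. If $x\le\min_{r\le n}Y_{jr}$, then $b_{jn}(x)\ge\kappa n$.*

### 4.3. Welch Threshold Policy

Besides $\rho$, the policy has three parameters: an initial sample size $n_0\ge2$, an allowance $0<h\le\kappa(n_0-1)$, and a maximal group size $q\in[k]$. For $t\ge kn_0$, let
$$A_{jt}(x)=\max_{n_0\le n\le N_{jt}}a_{jn}(x),\qquad B_{jt}(x)=\max_{n_0\le n\le N_{jt}}b_{jn}(x).$$
A *hypothesis* is a pair $(x,S)$ with $x\in\mathbb R$ and $1\le|S|\le q$. It stands for the statement (2). Its cost at stage $t$ is
$$C_t(x,S)=\sum_{j\in S}A_{jt}(x)+\max_{R\subseteq[k],\,|R|=q}\ \sum_{j\in R\setminus S}B_{jt}(x).\tag{3}$$
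The hypothesis is *plausible* at stage $t$ if $C_t(x,S)<h$. Costs are nondecreasing in $t$, so a plausible hypothesis was also plausible at all earlier stages.

**Algorithm 1: WT$(n_0,h,q)$.**

*(Initialization)* Take $n_0$ samples from each system and set $t=kn_0$. Then repeat the next two steps.

*(Stopping)* Let $I_t$ be the set of systems that belong to $S$ for every plausible $(x,S)$, with $I_t=[k]$ if nothing is plausible. If $I_t\neq\emptyset$, stop and select its member with the largest sample mean.

*(Sampling)* Otherwise, sample a system that maximizes
$$U_{jt}=\sup\{x:(x,S)\text{ is plausible for some }S\ni j\},\qquad\sup\emptyset=-\infty,$$
and increase $t$ by one.

Ties are broken by index. By Proposition 1(a), the plausible thresholds for each $S$ form an open set. Rational thresholds therefore suffice, and the policy is measurable.

For the criterion $p$ we use $q=1$, in which case $C_t(x,\{i\})=A_{it}(x)+\max_{j\ne i}B_{jt}(x)$. For $\bar p$ we use $q=k$.

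## 5. Main Theoretical Results and Qualitative Insights

### 5.1. Main Theoretical Results

Theorem 1 analyzes WT, and Theorem 2, the main result, shows that its exponent is optimal. Theorems 3 and 4 treat static allocations and the fixed confidence setting. For $y>0$, write
$$\varepsilon_q(y)=\binom kq\Big(1+\frac{5y}{q}\Big)^{4q}e^{-y}.$$

**Theorem 1 (Performance of WT).** *Let $n_0\geq2$, $0<h\le\kappa(n_0-1)$ and $q\in[k]$.*

*(a) WT is order-respecting, and $\tau<(k+1)n_0$ on every sample path.*

*(b) If $F\in\mathcal F$ and $|L(F)|\le q$, then $\mathsf P_F(J\notin L(F))\le\varepsilon_q(h)$.*

*(c) If $F\in\mathcal F$ and $|L(F)|=1$, then $\mathsf P_F(\tau>kn_0)\le\varepsilon_q(\kappa n_0-h)$.*

**Theorem 2 (Minimax rate).** *Let $T\ge2(k+1)$, $m=\lceil T/(k+1)\rceil$ and $h=\kappa(\lfloor T/(k+1)\rfloor-1)$.*

*(a) We have*
$$\frac{e^{-\kappa m-2c\sqrt m}}{2k+6}\ \le\ p_T^*\ \le\ k(1+5h)^4e^{-h}.\tag{4}$$
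*Consequently, along any sequence of triples $(T,k,\rho)$ with $\rho$ bounded above and $T\rho/(k\log k)\to\infty$,*
$$-\log p_T^*=(1+o(1))\,\frac{T\log(1+2\rho)}{k+1}.\tag{5}$$

*(b) The infimum of $\bar p(\pi)$ over all policies with budget $T$, order-respecting or not, lies between the left side of (4) and $\varepsilon_k(h)$. For fixed $k$, it therefore also satisfies (5).*

*(c) Every policy with budget $T$ has $p(\pi)\ge e^{-\kappa T/k}/(k+1)$. If $k=2$, then $p(\pi)$ is also at least the left side of (4).*

**Theorem 3 (Static allocations).** *Let $T\ge2k$ and $n=\lfloor T/k\rfloor$. The infimum $p_T^{\rm stat}$ of $p(\pi)$ over static policies with budget $T$ and arbitrary selection rules satisfies*
$$\tfrac14e^{-\kappa n/2-c\sqrt{2n}}\ \le\ p_T^{\rm stat}\ \le\ \varepsilon_1(\kappa n/2).$$
*Hence $p_T^{\rm stat}$ satisfies (5) with $2k$ in place of $k+1$.*

**Theorem 4 (Fixed confidence).** *Fix $k$ and $\rho$, and let $0<\beta<1/2$.*

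*(a) If $\bar p(\pi)\le\beta$, then $\mathsf E_F\tau\ge k\,(\log(1/(2\beta))-1)/\kappa$ for every $F\in\mathcal F$.*

*(b) The parameters of WT can be chosen so that $\bar p\le\beta$ and, as $\beta\to0$,*
$$\tau\le(k+1+o(1))\frac{\log(1/\beta)}{\kappa}\ \text{ always},\qquad \sup_{F:\,|L(F)|=1}\mathsf E_F\tau\le(k+o(1))\frac{\log(1/\beta)}{\kappa}.$$

### 5.2. Qualitative Insights

*The value of the two-moment rate.* As $\rho\to0$, we have $\kappa\sim2\rho$. Of the promised exponent $\rho$, an order-respecting dynamic policy can then guarantee the fraction $2/(k+1)$, and a static one the fraction $1/k$. For two systems these fractions are $2/3$ and $1/2$.

The loss does not vanish for small gaps, because the shapes of the distributions may vary with the gap. In Theorem 3 of Shin et al. (2018) they are held fixed. Our lower bounds in Theorems 2 and 3 use distributions with at most three support points, so allowing infinite higher moments costs nothing further in the exponent.

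*Other configurations.* Theorem 1 requires only pairwise separation, which is weaker than membership in $\mathcal F_\rho$. For example, suppose that all variances equal $\sigma^2$ and all gaps equal $\delta$. With $c=\delta/(2\sigma)$, WT guarantees the exponent $\log(1+\delta^2/(4\sigma^2))/(k+1)$ for all distributions with these moments. For small $\delta$, this exceeds half of the Gaussian oracle rate $\delta^2/[2\sigma^2(1+\sqrt{k-1})^2]$.

*The number of initial samples.* Shin et al. (2018, Appendix C) leave the choice of $n_0$ open. Under our criterion, a large sample from every rejected system is necessary.

**Proposition 2 (Necessary sampling).** *For every policy $\pi$, every $F\in\mathcal F$, and all $j$ and $n$,*
$$\mathsf P_F(N_j\le n,\ J\ne j)\le e^{\kappa n}p(\pi),\qquad \mathsf P_F(N_j\le n)\le2e^{\kappa n}\bar p(\pi).$$

Fix $k$ and $\rho$. A policy attaining (5) must then give each system it rejects a share of at least $1/(k+1)-o(1)$, with probability tending to one, on every configuration. Theorem 1 shows that an initial share of $1/(k+1)$ suffices.

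*The input $\rho$.* Given a budget and a target error probability, one can choose $\rho$ from the upper bound in (4), without any knowledge of the systems. Some loss of resolution must be accepted, as the next result shows. It is a version of known impossibility arguments (Glynn and Juneja 2018, Kagrecha et al. 2022).

**Proposition 3 (Necessity of tuning).** *Fix $k$. Suppose that policies $\pi_T$ with budget $T$ satisfy $\mathsf P_F(J\ne b(F))\to0$ for every $F\in\mathcal F$ with a unique best system. Then $T^{-1}\log p(\pi_T)\to0$ for every fixed $\rho>0$.*

## 6. Concluding Remarks

When separation is measured by the two-moment rate, distribution-free ordinal optimization has a simple budget formula. In blocks of $\log(1/\beta)/\log(1+2\rho)$ samples, and to first order as $\beta\to0$, a static allocation needs $2k$ blocks and an order-respecting dynamic policy needs $k+1$. A stopping rule with $\bar p\le\beta$ needs $k$ blocks on average when the best system is separated.

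Two matters remain open. First, for $k\ge3$, the criterion $p$, and policies that need not be order-respecting, we have only placed the exponent between $\kappa/(k+1)$ and $\kappa/k$. Second, WT involves nested scalar searches and is heavier to compute than the adaptive WD policy. We have not optimized its constants or tested it numerically.

## References

Agrawal S, Juneja S, Glynn P (2020) Optimal δ-correct best-arm selection for heavy-tailed distributions. *Proc. Algorithmic Learn. Theory*.

Audibert JY, Bubeck S, Munos R (2010) Best arm identification in multi-armed bandits. *Proc. Conf. on Learn. Theory*.

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27:1115–1122.

Balagopalan K, Li Y, Zhao Y, Nguyen T, Daitche A, Nassif H, Jun KS (2026) Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.

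Bechhofer RE (1954) A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25:16–39.

Carpentier A, Locatelli A (2016) Tight (lower) bounds for the fixed budget best arm identification bandit problem. *Proc. Conf. on Learn. Theory*.

Catoni O (2012) Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48:1148–1185.

Chen CH, Lin J, Yücesan E, Chick SE (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10:251–270.

Chen Y, Ryzhov IO (2023) Balancing optimal large deviations in sequential selection. *Management Sci.* 69:3457–3473.

Cover TM (1991) Universal portfolios. *Math. Finance* 1:1–29.

Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. *Proc. Conf. on Learn. Theory*.

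Devroye L, Lerasle M, Lugosi G, Oliveira RI (2016) Sub-Gaussian mean estimators. *Ann. Statist.* 44:2695–2725.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*, 577–585.

Glynn P, Juneja S (2018) Selecting the best system and multi-armed bandits. arXiv:1507.04564 (first version 2015).

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Honda J, Takemura A (2010) An asymptotically optimal bandit algorithm for bounded support models. *Proc. Conf. on Learn. Theory*.

Kagrecha A, Nair J, Jagannathan K (2022) Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Trans. Inform. Theory* 68.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learn. Res.* 17:1–42.

Komiyama J, Tsuchiya T, Honda J (2022) Minimax optimal algorithms for fixed-budget best arm identification. arXiv:2206.04646.

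Lalitha A, Kalantari K, Ma Y, Deoras A, Kveton B (2023) Fixed-budget best-arm identification with heterogeneous reward variances. arXiv:2306.07549.

Lee JCH, Valiant P (2022) Optimal sub-Gaussian mean estimation in ℝ. *Proc. 62nd IEEE Sympos. on Foundations of Computer Science*.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Nishiyama T (2020) A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

Pelc A (2002) Searching games with errors—fifty years of coping with liars. *Theoret. Comput. Sci.* 270:71–109.

Shin D, Broadie M, Zeevi A (2018) Tractable sampling strategies for ordinal optimization. *Oper. Res.* 66:1693–1712.

van Parys BPG, Zwart B (2026) Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Wang PA, Ariu K, Proutiere A (2024) On universally optimal algorithms for A/B testing. *Proc. International Conf. on Machine Learn.*

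Waudby-Smith I, Ramdas A (2024) Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. B* 86:1–27.

Wu D, Zhou E (2018) Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

## Appendices

## A. Proofs for Main Results

**Proof of Proposition 1.** Taking $\theta=0$ gives nonnegativity. For fixed $\lambda$, the maximum over $\theta$ is continuous in $x$ and at least one. The infimum of its logarithm is therefore upper semicontinuous. Monotonicity holds factor by factor. This proves (a), and taking $\theta=1$ proves (c).

For (b), monotonicity lets us assume $x=x'$. Fix $\lambda,\lambda'>0$ and put $w=\lambda'/(\lambda+\lambda')$. For real $z$, let $u=(1-\lambda z)_+$ and $v=(1+\lambda'z)_+$. Since $w\lambda=(1-w)\lambda'$, we have $wu+(1-w)v\ge1$. By Cauchy–Schwarz,
$$\big(we^\kappa u^2+1-w\big)\big(w+(1-w)e^\kappa v^2\big)\ge e^\kappa\big(wu+(1-w)v\big)^2\ge e^\kappa.$$
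With $z=Y_{jr}-x$, the left side is the $r$th factor in $a_{jn}$ at $(\lambda,\theta=w)$ times the $r$th factor in $b_{jn}$ at $(\lambda',\theta=1-w)$. Multiply over $r$, take logarithms, and take the infimum over $\lambda$ and $\lambda'$. $\square$

The proof of Theorem 1 needs a tail bound that does not depend on $n_0$. Auxiliary lemmas are proved in Appendix B.

**Lemma A.1.** *Let $E_1,E_2,\dots$ be i.i.d. and nonnegative with mean at most one, and let*
$$V=\max_{n_0\le n\le2n_0}\ \max_{0\le\theta\le1}\ \sum_{r=1}^n\log(1-\theta+\theta E_r).$$
*For $y>0$, a sum of at most $d$ independent variables of this form is at least $y$ with probability at most $(1+10y/d)^{2d}e^{-y}$.*

**Proof of Theorem 1.** We first bound the number of samples, and then the probabilities.

*Number of samples.* Suppose that the policy reaches stage $t$ and $I_t=\emptyset$. Let $e_j=N_{jt}-n_0$. We claim that
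$$\kappa\sum_je_j<h.\tag{A.1}$$
Since $h\le\kappa(n_0-1)$, the claim implies that at most $n_0-1$ samples follow the initialization. Thus $\tau<(k+1)n_0$ and $N_j\le2n_0$ for all $j$.

To prove (A.1), we construct a list of triples $(t_l,x_l,S_l)$, $l=1,\dots,r$, with the following properties.

1. The $t_l$ are nondecreasing, the $x_l$ are nonincreasing, and $(x_l,S_l)$ is plausible at stage $t_l$.
2. For every $l<r$, the set $D_l=S_l\setminus S_{l+1}$ is nonempty.
3. For each $j$ with $e_j\ge1$, there is an index $l(j)<r$ with $j\in D_{l(j)}$ and $N_{j,t_{l(j)}}\ge n_0-1+e_j$.

Among the sets that occur in plausible hypotheses at stage $t$, choose a minimal collection with empty intersection. By minimality, no member contains another. Attach to each member the time $t$ and one plausible threshold, and order the triples by decreasing threshold. This initial list has properties 1 and 2.

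For each $j$ with $e_j\ge1$, let $s_j<t$ be the stage at which the policy last decided to sample $j$. Then $N_{j,s_j}=n_0-1+e_j$. Process these systems in decreasing order of $s_j$. When $j$ is processed, let $(t',x',S')$ be the current first triple, so that $t'>s_j$.

If $j\in S'$, leave the list unchanged. If $j\notin S'$, note that $(x',S')$ was plausible at stage $s_j$. Plausible thresholds form open sets, and $j$ was sampled at that stage, so
$$x'<\max_iU_{i,s_j}=U_{j,s_j}.$$
Hence some $(x,S)$ with $x>x'$ and $j\in S$ was plausible at stage $s_j$. Put $(s_j,x,S)$ at the front of the list. Properties 1 and 2 are preserved, since $j\in S\setminus S'$.

In either case, the first set now contains $j$, and all times in the list are at least $s_j$. Some set of the initial list omits $j$. There are therefore two consecutive sets of which the first contains $j$ and the second does not. Later additions at the front leave this pair intact, which gives property 3.

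Now put $D_0=D_r=\emptyset$. The set $D_{l-1}$ has at most $q$ elements and is disjoint from $S_l$. By (3) and nonnegativity,
$$C_{t_l}(x_l,S_l)\ge\sum_{j\in D_l}A_{j,t_l}(x_l)+\sum_{j\in D_{l-1}}B_{j,t_l}(x_l).$$
Sum over $l$, and apply Proposition 1(b) with $n=N_{j,t_l}\le N_{j,t_{l+1}}$. This gives
$$rh>\sum_{l<r}\sum_{j\in D_l}\big[A_{j,t_l}(x_l)+B_{j,t_{l+1}}(x_{l+1})\big]\ge\kappa\sum_{l<r}\sum_{j\in D_l}N_{j,t_l}.$$
For each $l<r$, the last inner sum is at least $n_0-1+\sum_{j:\,l(j)=l}e_j$. This follows from property 3 if some $j$ has $l(j)=l$, and from property 2 otherwise. Consequently,
$$rh>(r-1)\kappa(n_0-1)+\kappa\sum_je_j\ge(r-1)h+\kappa\sum_je_j,$$
which is (A.1).

*The policy is order-respecting.* Suppose that $j\in I_\tau$ and that all observations of $i$ exceed all observations of $j$. Let $(x,S)$ be plausible at stage $\tau$. Then $j\in S$, so $A_{j\tau}(x)<h<\kappa n_0$. By Proposition 1(c), $x$ lies below the largest observation of $j$, and hence below every observation of $i$. Thus $B_{i\tau}(x)>h$, which forces $i\in S$. It follows that $i\in I_\tau$. Since $i$ has the larger sample mean, $j$ is not selected. This completes (a).

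*Probability of false selection.* Let $L=L(F)$, and let $x^*$ satisfy (2) for $S=L$. Put
$$d_j=|\mu_j-x^*|\ge c\sigma_j,\qquad \lambda_j=\frac{d_j}{d_j^2+\sigma_j^2},\qquad E_{jr}=e^\kappa\big(1\mp\lambda_j(Y_{jr}-x^*)\big)_+^2,$$
with the minus sign for $j\in L$ and the plus sign otherwise. Then
$$\mathsf E E_{jr}\le e^\kappa\big[(1-\lambda_jd_j)^2+\lambda_j^2\sigma_j^2\big]=\frac{(1+c^2)\sigma_j^2}{d_j^2+\sigma_j^2}\le1.$$
Let $V_j$ be the variable of Lemma A.1 built from $(E_{jr})_{r\geq1}$. The $V_j$ are independent. Since $N_j\le2n_0$, for all $t\le\tau$ we have
$$C_t(x^*,L)\le V^*:=\max_{|R|=q}\sum_{j\in L\cup R}V_j.$$
Lemma A.1 with $d=2q$ and a union bound give $\mathsf P_F(V^*\ge y)\le\varepsilon_q(y)$. If $V^*<h$, then $(x^*,L)$ is plausible at stage $\tau$, so $J\in L$. This proves (b).

*Early stopping.* Let $L=\{b\}$ and $t=kn_0$. If $\tau>t$, some plausible $(x,S)$ has $b\notin S$. If $x\le x^*$, apply Proposition 1(b) to system $b$. If $x>x^*$, apply it to any system in $S$. In both cases,
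$$C_t(x^*,\{b\})+C_t(x,S)\ge\kappa n_0.$$
Hence $V^*>\kappa n_0-h$, which proves (c). $\square$

For the lower bounds, fix $c'>c$, put $\kappa'=\log(1+c'^2)$, and choose $\zeta\in(0,1)$ with $(1-\zeta)c'^2>c^2$. Given $F\in\mathcal F$, let $F^{j,\pm}$ be the configuration obtained by replacing $F_j$ with
$$e^{-\kappa'}F_j+(1-e^{-\kappa'})\delta_{\pm M},$$
where $\delta_z$ is the point mass at $z$.

**Lemma A.2.** *For all sufficiently large $M$:*

*(a) $F^{j,+}\in\mathcal F_\rho$, with best system $j$, and $j\notin L(F^{j,-})$.*

*(b) Suppose that $i$ is the unique best system in $[k]\setminus\{j\}$, and that $\zeta(\mu_i-\mu_l)^2\ge2\rho(k-1)(\sigma_i^2+\sigma_l^2)$ for all $l\ne i,j$. Then $F^{j,-}\in\mathcal F_\rho$, with best system $i$.*

*(c) For every policy, every $n$ and every $I\subseteq[k]$,*
$$\mathsf P_F(N_j\le n,\ J\in I)\le e^{\kappa'n}\,\mathsf P_{F^{j,\pm}}(J\in I).$$

**Proof of Proposition 2.** Apply Lemma A.2(a) and (c) to $F^{j,+}$ with $I=[k]\setminus\{j\}$, and let $c'\downarrow c$. This gives the first inequality. The same argument with $F^{j,-}$ and $I=\{j\}$ gives $\mathsf P_F(N_j\le n,J=j)\le e^{\kappa n}\bar p(\pi)$. Adding the two bounds gives the second inequality. $\square$

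**Proof of Theorem 2.** The upper bounds follow from Theorem 1 with $n_0=\lfloor T/(k+1)\rfloor$, taking $q=1$ for (a) and $q=k$ for (b). For the lower bounds, fix a policy with budget $T$ and write $p=p(\pi)$.

*A configuration with tied leaders.* Define $F^0$ by letting each system take two values with equal probability. The values are $\pm1$ for system 1, $\pm\eta$ for system 2, and $-jD\pm1$ for each system $j\ge3$. The constants $\eta>0$ and $D>1$ are chosen below.

Let $\gamma=c'/\sqrt{1+c'^2}$. Let $F^\pm$ agree with $F^0$, except that system 1 takes the value $1$ with probability $(1\pm\gamma)/2$. Its mean is then $\pm\gamma$, and its standard deviation is $\sqrt{1-\gamma^2}$.

Give systems 1 and 2 a total fraction of at least $1-\zeta$, split in proportion to their standard deviations, and give positive fractions to any other systems. Under $F^\pm$,
$$\rho_{12}(\alpha)\ge\frac{(1-\zeta)\gamma^2}{2(\sqrt{1-\gamma^2}+\eta)^2}>\rho$$
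for small $\eta$. Fix such an $\eta$. Then take $D$ large enough that three conditions hold:

- $F^+$ and $F^-$ lie in $\mathcal F_\rho$, with best systems 1 and 2, respectively;
- the set $\{1,2\}$ is separated under $F^0$;
- Lemma A.2(b) applies to $F^0$ with $j=2$ and $i=1$.

Write $\mathsf P_0=\mathsf P_{F^0}$. Let $Z_n=\sum_{r\le n}Y_{1r}$ and $G_n=\{|Z_n|\le\sqrt{2n}\}$. By Chebyshev's inequality, $\mathsf P_0(G_n)\ge1/2$.

On the first $n$ observations of system 1, the likelihood ratio of $F^\pm$ to $F^0$ is
$$\prod_{r\le n}(1\pm\gamma Y_{1r})=\exp(-\kappa'n/2\pm uZ_n),\qquad u=\operatorname{artanh}\gamma=\operatorname{arsinh}c'\le c'.$$
The event $\{N_1\le n,J=i\}$ does not depend on later observations of system 1. Moreover, $J\ne1$ is an error under $F^+$, and $J=1$ is an error under $F^-$. Therefore
$$\mathsf P_0(G_n,\ N_1\le n)\le2p\,e^{\kappa'n/2+c'\sqrt{2n}}.\tag{A.2}$$
Lemma A.2 gives
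$$\mathsf P_0(N_2\le m)\le2pe^{\kappa'm},\qquad \mathsf P_0(N_j\le m,\ J\ne j)\le pe^{\kappa'm}\quad(j\ge3).$$
Since $T\le(k+1)m$, either $N_1\le2m$ or $N_j\le m$ for some $j\ge2$. Using (A.2) with $n=2m$, we obtain
$$\tfrac12\le\mathsf P_0(G_{2m})\le\mathsf P_0(J\ge3)+(k+2)\,p\,e^{\kappa'm+2c'\sqrt m}.\tag{A.3}$$

If the policy is order-respecting, or if $k=2$, then $\mathsf P_0(J\ge3)=0$. For an arbitrary policy, both $\mathsf P_0(J\ge3)$ and $p$ are at most $\bar p(\pi)$. Letting $c'\downarrow c$ proves the lower bounds in (a) and (b), and the second assertion of (c).

*Arbitrary policies on $\mathcal F_\rho$.* Under $F^1$, let every system $j\in[k]$ take the values $-jD\pm1$ with equal probability. For large $D$, we have $\rho_*^G(F^1)>\rho$, and Lemma A.2(b) applies with $j=1$ and $i=2$. Some system has $N_j\le T/k$. Applying Lemma A.2 with the minus sign for $j=1$ and the plus sign for $j\ne1$ gives
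$$1-p\le\sum_j\mathsf P_{F^1}(J=1,\ N_j\le T/k)\le kp\,e^{\kappa'T/k}.$$
Letting $c'\downarrow c$ completes (c).

*Asymptotics.* Put $z=\kappa T/(k+1)$. When $\rho$ is bounded above, $c^2/\kappa$ is bounded above and below. The growth condition then gives $z\to\infty$ and $\log k=o(z)$. Also, $h=z+O(1)$, $\kappa m=z+O(1)$ and $c\sqrt m=O(\sqrt z)$. This proves (5) and its counterpart in (b). $\square$

**Proof of Theorem 3.** For the lower bound, relabel the systems so that the deterministic count $N_1$ is at most $n$. The left side of (A.2) is then at least $1/2$. Let $c'\downarrow c$.

For the upper bound, run WT with $n_0=n$, $h=\kappa n/2$ and $q=1$. If it did not stop right after initialization, there would be plausible hypotheses $(x,\{i\})$ and $(x',\{j\})$ with $i\ne j$ and $x\ge x'$. Proposition 1(b), applied to system $i$, would then give $2h>\kappa n$, a contradiction. The policy is therefore static, and Theorem 1(b) applies. The asymptotic statement follows as in Theorem 2. $\square$

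**Proof of Theorem 4.** By Proposition 2,
$$\mathsf E_FN_j\ge\sum_{n\ge0}(1-2\beta e^{\kappa n})_+\ge\int_0^\infty(1-2\beta e^{\kappa s})_+\,ds\ge\frac{\log(1/(2\beta))-1}{\kappa}.$$
Summing over $j$ proves (a).

For (b), take $q=k$, and let $h$ be the largest solution of $\varepsilon_k(h)=\beta$. Then $h\sim\log(1/\beta)$. Take $n_0=\lceil(h+\sqrt h)/\kappa\rceil+1$. Theorem 1 gives $\bar p\le\beta$ and $\tau<(k+1)n_0$. When $|L(F)|=1$, it also gives
$$\mathsf E_F\tau\le kn_0+n_0\,\varepsilon_k(\kappa n_0-h)=(k+o(1))n_0.\qquad\square$$

**Proof of Proposition 3.** Start from the configuration $F^1$ in the proof of Theorem 2. Mix a point mass at $M$ into system 2, with weight $M^{-1/2}$ to obtain $Q$ and with weight $M^{-3}$ to obtain $P$.

For large $M$, system 2 is the unique best under $Q$. The first two moments under $P$ converge to those under $F^1$, so $P\in\mathcal F_\rho$ with best system 1. The Kullback–Leibler divergence of $Q_2$ from $P_2$ is at most $3M^{-1/2}\log M$. By the data-processing inequality,
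$$\mathsf P_Q(J=2)\log\frac1{\mathsf P_P(J=2)}\le3TM^{-1/2}\log M+\log2.$$
Here $\mathsf P_Q(J=2)\to1$ and $\mathsf P_P(J=2)\le p(\pi_T)$. Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. $\square$

## B. Proofs for Auxiliary Lemmas

**Proof of Lemma A.1.** We use Ville's inequality: a nonnegative supermartingale that starts at one reaches level $z$ with probability at most $1/z$. We first show that
$$\mathsf P(V\ge y)\le41ye^{-y}\qquad(y\ge1).\tag{B.1}$$

Adding a nonnegative constant to every $E_r$ cannot decrease $V$, so assume $\mathsf EE_r=1$. Put
$$W_r(\theta)=1-\theta+\theta E_r,\qquad f_n(\theta)=\sum_{r\le n}\log W_r(\theta),\qquad H(\theta)=-\log\mathsf E\sqrt{W_1(\theta)}.$$
The function $f_n$ is concave with $f_n(0)=0$. The function $H$ is continuous and nonnegative with $H(0)=0$.

Let $\theta_*\in(0,1]$ solve $n_0H(\theta)=y$ if a solution exists, and let $\theta_*=1$ otherwise. In both cases, $H_*=H(\theta_*)\le y/n_0$. We consider three events.

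*Event 1.* If a solution exists, let $\Omega_1$ be the event that $f_n(\theta_*)\ge0$ for some $n\ge n_0$. Otherwise let $\Omega_1=\emptyset$. On $\Omega_1$, the martingale $\exp(f_n(\theta_*)/2+nH_*)$ reaches $e^y$. Hence $\mathsf P(\Omega_1)\le e^{-y}$.

*Event 2.* Let $\Omega_2$ be the event that $f_n(\theta_*/2)\le-5y$ for some $n\le2n_0$. For $w\ge0$,
$$\frac2{1+w}=1-\frac{w-1}2+\frac{(w-1)^2}{2(1+w)}\le1-\frac{w-1}2+(\sqrt w-1)^2.$$
Since $W_1(\theta_*/2)=(1+W_1(\theta_*))/2$, it follows that
$$\mathsf E[1/W_1(\theta_*/2)]\le1+2(1-e^{-H_*})\le e^{2H_*}.$$
Thus $\exp(-f_n(\theta_*/2)-2nH_*)$ is a supermartingale. It reaches $e^{5y-4y}$ on $\Omega_2$, so $\mathsf P(\Omega_2)\le e^{-y}$.

*Event 3.* Let $\Omega_3$ be the event that the martingale $\theta_*^{-1}\int_0^{\theta_*}e^{f_n(\theta)}d\theta$ reaches $e^{y-1}/(14y)$. Then $\mathsf P(\Omega_3)\le14ye^{1-y}$.

Suppose that $f_n(\hat\theta)\ge y$ for some $n\in[n_0,2n_0]$ and $\hat\theta\in[0,1]$, and that neither $\Omega_1$ nor $\Omega_2$ occurs. By concavity, $\hat\theta\le\theta_*$. There are two cases.

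- If $\hat\theta\ge\theta_*/14$, concavity gives $f_n\ge y-1$ on $[(1-1/y)\hat\theta,\hat\theta]$.
- If $\hat\theta<\theta_*/14$, concavity gives $f_n((1-s)\hat\theta+s\theta_*/2)\ge y-6ys\ge y-1$ for $0\le s\le1/(6y)$.

In either case, $f_n\ge y-1$ on a subinterval of $[0,\theta_*]$ of length at least $\theta_*/(14y)$. Hence $\Omega_3$ occurs. Since $2+14ey\le41y$, this proves (B.1).

For $0<s<1$, integrating (B.1) gives
$$\mathsf Ee^{sV}\le e+41\int_1^\infty ye^{-(1-s)y}dy\le\frac{44}{(1-s)^2}.$$
If $y>2d$, apply Markov's inequality to the sum with $s=1-2d/y$. The resulting bound is
$$e^{-y}\big(11e^2y^2/d^2\big)^d\le e^{-y}(10y/d)^{2d}.$$
If $y\le2d$, the bound in the lemma is at least one, because $1+20v\ge e^v$ for $v=y/(2d)\in[0,1]$. $\square$

**Proof of Lemma A.2.** Let $\omega=1-e^{-\kappa'}$, so that $\omega/(1-\omega)=c'^2$. As $M\to\infty$, the modified system has mean $\pm\omega M+O(1)$ and standard deviation $M\sqrt{\omega(1-\omega)}+O(1)$.

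Give system $j$ the fraction $1-\zeta$, and give each other system $\zeta/(k-1)$. For every $i\ne j$,
$$\rho_{ij}(\alpha)\to(1-\zeta)c'^2/2>\rho.$$
Hence $F^{j,+}\in\mathcal F_\rho$ for large $M$, with best system $j$. By (1), the set $[k]\setminus\{j\}$ is separated under $F^{j,-}$. This proves (a). The condition in (b) says that $\rho_{il}(\alpha)\ge\rho$ for the remaining systems $l$, which proves (b).

For (c), the event $\{N_j\le n,J\in I\}$ is determined by $Y_{j1},\dots,Y_{jn}$, the observations of the other systems, and the policy's randomization. Under $F^{j,\pm}$, the joint law of these variables is at least $e^{-\kappa'n}$ times their joint law under $F$. $\square$
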